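# Short proofs of additivity for double, single, and all-pairs anchored quartet distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored distances, introduced by Sayyari and Mirarab, compare two leaves of a tree through the quartets they form with two other leaves. The main result about them concerns trees with positive internal branch lengths and a suitably bounded, strictly increasing transformation of quartet lengths. It says that the double, single, and all-pairs anchored matrices are additive and give the correct topology on the leaves where they are defined. The existing proof tests the four point condition for each placement of the anchors on a quartet. In this paper, we prove all three statements by writing down branch lengths that realize the matrices. The argument rests on one telescoping sum and a count of anchor pairs, and needs neither a list of placements nor the four point condition. It also covers trees with polytomies and shows that all the new branch lengths are positive.

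## 1 Introduction

Distance-based methods such as neighbor joining [1] recover a binary tree when their input is close to its path distances [2]. In some applications, quartets are easier to estimate than distances. Under the multi-species coalescent model, for example, the probabilities of the three gene tree topologies on four species determine both the unrooted species quartet and its internal branch length [3].

Sayyari and Mirarab [4, 5] turn such quartets into distances by fixing two "anchor" leaves. Summing over one anchor or over both gives two more matrices. The additivity of these three matrices [4, Theorems 1–3] is the basis of their species tree method, DISTIQUE. Their proof, the only one we know, uses the four point characterization of additive matrices [6]. It lists seven placements of two anchors on a quartet and compares three sums for each. Two more placements and one further calculation deal with anchors that belong to the quartet.

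Related distances have been analyzed by assigning new lengths to the branches. Rhodes [7] does this for distances that count rooted triples or quartets, and observes that his quartet result can be obtained by summing the rooted one over rootings. The closest work is by Yourdkhani and Rhodes [8, Theorem 4.2]. They show that summing the lengths of the quartets that separate two leaves multiplies a branch with $k$ and $n-k$ leaves on its two sides by $(k-1)(n-k-1)$. The same count occurs in an analysis of neighbor joining [9, Lemma 28]. It accounts for the linear part of the all-pairs anchored matrix, but not for the nonlinear part, which comes from quartets where the two leaves are sisters.

In this paper, we split an anchored distance into two terms: the *overlap* of two paths, and a function of the *gap* between them. For the overlap, we use the counting idea of [8, 9]. For the gap, we use the classical description of an ultrametric by monotone node labels [10, Chapter 7], with the whole path between the anchors acting as the root. The gap term remains defined when one of the two leaves is itself an anchor, and it is then a constant. This observation lets us sum over anchors without examining their positions.

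## 2 Theoretical results

We first state the three additivity theorems and then give a consequence for tree reconstruction.

### 2.1 Anchored distance matrices

**Definitions:** Throughout, $T$ is an unrooted tree on a set $\mathcal L$ of $n\ge4$ leaves, and its internal nodes have degree at least three. Each branch $e$ has a length $\ell(e)\ge 0$, which is positive if $e$ is internal. We write $ab.uv\in\mathcal Q^T$ when some branch separates $a,b$ from $u,v$. The quartet length $d(a,b,u,v)$ is the length of the internal branch of the tree induced on these four leaves, or zero if that tree is a star.

The restriction $T|\mathcal L'$ is the subtree spanning $\mathcal L'$, with nodes of degree two suppressed and the lengths of merged branches added. A matrix is *additive* if it consists of the path distances between the leaves of a tree. We say that it *fits* a topology if it arises from strictly positive lengths on all branches of that topology. A matrix fits at most one topology [10, Chapter 7].

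**Proper setting:** We fix constants $\alpha,\beta>0$ and a strictly increasing function $f$ with $0<f(x)<\beta$ for $x>0$. We put $f(0)=0$.

**Anchored distance matrices:** Following [4], for distinct leaves $a,b,u,v$, let

$$
D'_{uv}[a,b]=\begin{cases}\beta+\alpha\, d(a,b,u,v)& ab.uv\notin\mathcal Q^T\\ \beta-f(d(a,b,u,v))& ab.uv\in\mathcal Q^T.\end{cases}\tag{1}
$$

This is the double anchored matrix. The single and all-pairs anchored matrices are

$$
D'_v[a,b]=\sum_{u\in\mathcal L-\{a,b,v\}}D'_{uv}[a,b],\tag{2}
$$

$$
D'[a,b]=\sum_{\{u,v\}\subseteq\mathcal L-\{a,b\}}D'_{uv}[a,b].\tag{3}
$$

All diagonal entries are zero. Using ordered pairs in Equation 3 would only double the matrix. For every $T$ and proper setting as above, the following hold.

**Theorem 1** *For any two distinct leaves $u,v$, the matrix $D'_{uv}$ is additive and fits the topology of $T|(\mathcal L-\{u,v\})$.*

**Theorem 2** *For any leaf $v$, the matrix $D'_v$ is additive and fits the topology of $T|(\mathcal L-\{v\})$.*

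**Theorem 3** *The matrix $D'$ is additive and fits the topology of $T$.*

Appendix A contains the complete proofs. We label each leaf by $\beta$ and each internal node by $f$ of its distance to the anchor path. On the way from one leaf to another, the labels fall and then rise, so their absolute differences telescope to twice the gap term. The overlap term is already a sum over branches. Adding the two gives the required lengths.

**Monotonicity:** We read "monotonically increasing" in [4] as strictly increasing, as the proof there does. Theorem 1 needs this reading: if $f$ were constant on $x>0$ and $u,v$ were sisters in a binary tree, all off-diagonal entries of $D'_{uv}$ would be equal. Our proofs of Theorems 2 and 3 use only that $f$ is non-decreasing and $0\le f<\beta$.

### 2.2 Phylogenetic reconstruction using the all-pairs matrix

**Branch lengths:** The proof of Theorem 3 gives the new lengths explicitly (Equation 7). An internal branch $e$ with $k$ and $n-k$ leaves on its two sides receives length at least

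$$\alpha(k-1)(n-k-1)\,\ell(e)\ \ge\ \alpha(n-3)\,\ell(e).$$

This yields a bound on the estimation error that can be tolerated.

**Corollary 4** *Let $T$ be binary, with shortest internal branch length $\ell_{\min}$. Suppose each $D'_{uv}[a,b]$ is estimated with absolute error less than $\alpha\ell_{\min}/(n-2)$. Then neighbor joining, applied to the resulting estimate of $D'$, returns the topology of $T$.*

**Proof.** We use two published facts. Neighbor joining recovers a binary topology if every distance error is less than half the shortest branch length [2]. Its output topology is unchanged when a constant is added to all off-diagonal entries [9, Lemma 4].

An entry of $D'$ has $\binom{n-2}{2}$ terms, so its error is less than $\alpha(n-3)\ell_{\min}/2$. This is at most half of any new internal branch length. Add the same large constant to the off-diagonal entries of the true and estimated matrices. This lengthens only the terminal branches and makes the shortest branch internal, so the first fact applies. □

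**DISTIQUE:** Take $\alpha=1$, $\beta=\ln3$, and $f(x)=\ln(3-2e^{-x})$, as in [4]. Under the multi-species coalescent with one individual per species, a species quartet of length $x$ appears in a gene tree with probability $1-\frac23e^{-x}$, and each alternative has probability $\frac13e^{-x}$ [3]. Hence $D'_{uv}[a,b]=-\ln p(ab.uv)$, where $p$ denotes these probabilities. For a binary species tree and independent, error-free gene trees on all species, the law of large numbers and Corollary 4 recover the statistical consistency of all-pairs (sum) DISTIQUE shown in [4].

## 3 Discussions and future work

Checking the four point condition for an anchored matrix involves six leaves at once, which is why the earlier proof has many configurations. Our proof compares only two paths at a time and uses no characterization of additive matrices. It also determines the terminal branch lengths, whose signs are not controlled by four point comparisons among distinct leaves.

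We have not revisited the maximum distance of [4], which already has a direct proof, or the supertree algorithms given there. A question for future work is whether Equation 7 can be inverted stably. That would give estimates of the original internal branch lengths from $D'$, as is done for the linear distance in [8].

## Appendix

## A Theorem proofs

Let $P_{ab}$ be the path between leaves $a$ and $b$, and let $\operatorname{dist}$ denote the shortest distance in $T$ between nodes or paths. For an anchor pair $q=\{u,v\}$, write $P_q=P_{uv}$ and $D'_q=D'_{uv}$.

If $ab.uv\in\mathcal Q^T$, then $P_{ab}$ and $P_q$ are disjoint, and the quartet length is the distance between them. Otherwise they meet, and the quartet length is the length of their common part. Thus Equation 1 can be written as

$$
D'_q[a,b]=\underbrace{\alpha\sum_{e\in P_{ab}\cap P_q}\ell(e)}_{\text{overlap term}}\;+\;\underbrace{\beta-f\big(\operatorname{dist}(P_{ab},P_q)\big)}_{\text{gap term}}.\tag{4}
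$$

Label each leaf by $\beta$ and each internal node $x$ by $f(\operatorname{dist}(x,P_q))$. Let $\delta_q(e)$ be half the absolute difference between the labels at the two ends of $e$.

**Lemma 5** *For any two distinct leaves $a,b$, which may belong to $q$,*

$$
\sum_{e\in P_{ab}}\delta_q(e)=\beta-f\big(\operatorname{dist}(P_{ab},P_q)\big).\tag{5}
$$

**Proof.** A node outside $P_q$ has only one branch leading toward $P_q$, so a path that steps away from $P_q$ keeps moving away. Along $P_{ab}$, the distance to $P_q$ is therefore first non-increasing and then non-decreasing. Its minimum is attained at an internal node, because the neighbor of a leaf is no farther from $P_q$ than the leaf is. Hence the labels fall from $\beta$ to $f(\operatorname{dist}(P_{ab},P_q))$ and rise back to $\beta$. The fall and the rise each contribute half of the right-hand side. □

**Proof of Theorem 1:** Give $e$ the length $\delta_q(e)+\alpha\ell(e)$ if it lies on $P_q$, and $\delta_q(e)$ otherwise. By Equations 4 and 5, the path between $a,b\notin q$ then has length $D'_q[a,b]$.

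All new lengths are positive. For a terminal branch, this follows from $f<\beta$, and for an internal branch on $P_q$, from $\alpha\ell(e)>0$. For an internal branch off $P_q$, the distances from its ends to $P_q$ differ by $\ell(e)>0$, and $f$ is strictly increasing. Restricting the tree to $\mathcal L-q$ finishes the proof. □

**Proof of Theorems 2 and 3:** Let $M$ be $D'_v$ or $D'$. For distinct leaves $a,b$ in its domain, $M[a,b]$ is the sum of $D'_q[a,b]$ over the pairs $q$ in a family $\mathcal A$, omitting the $m$ pairs that contain $a$ or $b$:

| $M$ | $\mathcal A$ | $m$ | $c(e)$ |
|---|---|---|---|
| $D'_v$ | pairs containing $v$ | $2$ | $k-1$ |
| $D'$ | all pairs | $2n-3$ | $(k-1)(n-k-1)$ |

The last column defines $c(e)$ for a branch with $k$ and $n-k$ leaves on its two sides. In the first row, $v$ is among the $n-k$ leaves.

*Overlap terms.* If $e\in P_{ab}$, excluding $a$ and $b$ removes one leaf from each side of $e$. So exactly $c(e)$ of the retained pairs have $e\in P_q$.

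*Gap terms.* For an omitted pair, $P_q$ meets $P_{ab}$, and the sum in Equation 5 equals $\beta$. We may therefore sum that equation over all of $\mathcal A$ and subtract $m\beta$. Together,

$$
M[a,b]=\sum_{e\in P_{ab}}\Big(\alpha\,c(e)\,\ell(e)+\sum_{q\in\mathcal A}\delta_q(e)\Big)-m\beta.\tag{6}
$$

Since $P_{ab}$ has exactly two terminal branches, $M[a,b]$ is its length under

$$
w(e)=\alpha\,c(e)\,\ell(e)+\sum_{q\in\mathcal A}\delta_q(e)-\begin{cases}m\beta/2& e\text{ terminal}\\0& e\text{ internal.}\end{cases}\tag{7}
$$

*Positivity.* If $e$ is internal, then $c(e)\ge1$, so $w(e)>0$. Now let $e$ join a leaf $z$ to a node $x$. Every $\delta_q(e)$ is positive, and it equals $\beta/2$ when $x\in P_q$. As $|\mathcal A|>m$, it suffices to find $m$ pairs in $\mathcal A$ whose paths contain $x$. Recall that $T-x$ has at least three components.

For $D'_v$, pair $v$ with one leaf from each of two components not containing $v$. For $D'$, divide the components other than $\{z\}$ into two non-empty groups, with $i$ and $n-1-i$ leaves. The pairs that contain $z$ or join the two groups number $(n-1)+i(n-1-i)\ge2n-3$.

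Thus $w$ is positive on every branch. This proves Theorem 3 and, after restriction to $\mathcal L-\{v\}$, Theorem 2. □
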